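# The Query Complexity of the Densest k-Subgraph Problem in Parameterized Metric Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $\Delta_\beta$-WD$k$S problem asks for $k$ vertices of maximum total edge weight in a complete $n$-vertex graph satisfying the $\beta$-triangle inequality. Chang, Chen, Hung, Kao and Klasing obtained ratio $\frac1{2\beta}$ with an algorithm that reads every edge. We show how far this can be improved by deterministic algorithms that read fewer edges, for every fixed $\beta>\frac12$. For estimating the optimal value, there is an explicit infinite sequence of thresholds $\frac1{2\beta}=\rho_1>\rho_2>\cdots$, tending to $\max\{0,\frac{1-\beta}{2\beta^2}\}$. For all $2\le k\le n$ and fixed $h\ge3$, a fixed ratio in $(\rho_{h+1},\rho_h]$ takes $\Theta(n+n^{2/h}k^{1-1/h})$ queries. We also settle every larger ratio other than $\rho_2$. For finding a subgraph when $k=\lfloor n^\kappa\rfloor$ and $\frac12<\kappa<1$, we determine the exact threshold for $O(n)$ queries and prove that exceeding it takes $\Omega(n\log n)$ queries. In metric graphs this threshold is $\frac18$ for $\kappa\le\frac23$ and $\frac19$ for $\kappa>\frac23$. All lower bounds are unconditional.**

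## I. INTRODUCTION

Selecting $k$ mutually distant objects is a basic task in facility location and search diversification. When each distance is expensive to evaluate, the main cost is the number of distances inspected.

We call a nonnegative weight function $w$ on a complete graph a *$\Delta_\beta$-metric* if $w(u,v)\le\beta(w(u,x)+w(x,v))$ for all distinct $u,v,x$. Write $w(C)$ for the total weight of the edges inside $C$, and $OPT$ for the maximum of $w(C)$ over sets of $k$ vertices. An algorithm is given $n$, $k$ and $\beta$, and may query edge weights adaptively. We study two tasks.

> **FINDING WITH RATIO $\rho$**
> **Input:** Query access to a $\Delta_\beta$-metric on $n$ vertices, and $2\le k\le n$.
> **Output:** A set $C$ with $|C|=k$ and $w(C)\ge\rho\cdot OPT$.

> **ESTIMATING WITH RATIO $\rho$**
> **Input:** The same.
> **Output:** A number $Z$ with $\rho\cdot OPT\le Z\le OPT$.

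**Known results.** Chang et al. [1] proved NP-hardness for every $\beta>\frac12$. They also showed that the matching algorithm of Hassin, Rubinstein and Tamir [2] has ratio $\frac1{2\beta}$ and runs in $O(n^2+k^2\log k)$ time. For $\beta\ge1$, greedy vertex insertion has the same ratio [3], [4]. For $\beta<1$, any two weights are within a factor $\frac{2\beta^2}{1-\beta}$ [5], so every $k$-set has ratio $\frac{1-\beta}{2\beta^2}$. For $\beta=1$, a quasi-polynomial approximation scheme and conditional time lower bounds appear in [6]. Randomized sublinear algorithms for related problems appear in [7], [8].

The closest deterministic results concern $\beta=1$ and $k=n$, where estimating $OPT$ means estimating the average distance. Barhum, Goldreich and Shraibman [9] achieve ratio $\frac1{2h}$ with $O(n^{1+1/h})$ queries. Eskenazis, Mendel and Naor [10] prove the matching lower bound. C.-L. Chang [11] had established the same trade-off for metric 1-median, and Costa and Farokhnejad [12] treat $k$-median.

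The theory of stability of approximation [13] asks how a ratio varies with $\beta$. We answer this question as a function of the query budget as well. Define
$$D_1=1,\qquad D_h=\beta\min_{0<i<h}(D_i+D_{h-i}),\qquad \rho_h=\frac1{2\beta D_h},\qquad q_h=n^{2/h}k^{1-1/h}.$$
The thresholds $\rho_h$ decrease from $\rho_1=\frac1{2\beta}$ to $\rho_\infty=\max\{0,\frac{1-\beta}{2\beta^2}\}$. They therefore connect the ratio of [1] to the ratio of an arbitrary set.

**TABLE I.** Deterministic query complexity of estimating, for fixed $\beta>\frac12$, fixed $\rho$, and all $2\le k\le n$.

| Ratio | Queries |
|---|---|
| $\frac1{2\beta}<\rho\le1$ | $\Theta(n^2)$ |
| $\frac1{4\beta^2}<\rho\le\frac1{2\beta}$ | $\Theta(nk)$ |
| $\frac1{2\beta^2+4\beta^3}<\rho<\frac1{4\beta^2}$ | $\Theta(n+\min\{k^2,n\sqrt k\})$ |
| $\rho_{h+1}<\rho\le\rho_h$, $h\ge3$ | $\Theta(n+q_h)$ |

Section II proves the lower bounds of Table I, and Section III gives matching algorithms. The case $\beta=1$, $k=n$ recovers the bounds of [9], [10] for general metrics. Our adversary borrows from [11] the idea of committing to shortest paths and closing vertices of high degree. The new ingredient is to play on a *directed* graph and symmetrize afterwards, which gives the exact constant for every $\beta$. Section IV determines the threshold for finding a subgraph with $O(n)$ queries when $k=\lfloor n^\kappa\rfloor$ and $\frac12<\kappa<1$. Section V concludes.

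We finish with notation and three facts. All algorithms are deterministic, $\beta>\frac12$ is fixed, and hidden constants may depend on $\beta$, $\rho$, $h$ and $\kappa$. Let $K=\binom k2$, and let $C^*$ be an optimal set. Averaging over $k$-sets shows that $OPT$ is at least $K$ times the average edge weight.

**(F1)** For $\beta\le1$,
$$D_h=1+(2\beta-1)\textstyle\sum_{i=0}^{h-2}\beta^i .$$
For $\beta\ge1$ and $2^t\le h\le2^{t+1}$,
$$D_h=(2\beta)^t+(2\beta-1)\beta^t(h-2^t).$$
Indeed, the first sequence is concave and satisfies $D_h=\beta(1+D_{h-1})$. The second is convex and satisfies $D_h=\beta(D_{\lfloor h/2\rfloor}+D_{\lceil h/2\rceil})$. In particular, $D_h$ is strictly increasing.

**(F2)** Adjacent edges satisfy $(1-\beta)w(u,v)\le\beta w(u,z)$ [5], because $w(u,v)\le\beta w(u,z)+\beta^2(w(z,u)+w(u,v))$. In the analysis we put $w(u,u)=\min_{z\ne u}w(u,z)$. The $\beta$-triangle inequality then holds for all triples, distinct or not. These loops are not counted in $w(C)$.

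**(F3)** A triangle with weights in an interval $[c,2\beta c]$ satisfies the $\beta$-triangle inequality. The pointwise maximum of two $\Delta_\beta$-metrics is a $\Delta_\beta$-metric.

## II. LOWER BOUNDS FOR ESTIMATING THE OPTIMUM

Fix $h\ge2$, put $\lambda=1/\rho_{h+1}$, and let $\bar D(j)=D_{\min\{j,h+1\}}$ for $j\in\{1,2,\dots,\infty\}$. For a digraph $F$ on the vertex set $V$, with directed distance $d_F$, define
$$w_F(u,v)=\beta\big(\bar D(d_F(u,v))+\bar D(d_F(v,u))\big).$$

**Lemma 1.** *The function $w_F$ is a $\Delta_\beta$-metric with weights in $[2\beta,\lambda]$.*

*Proof.* The function $\bar D$ is nondecreasing and satisfies $\bar D(i+j)\le\beta(\bar D(i)+\bar D(j))$. Hence $\bar D\circ d_F$ satisfies the directed $\beta$-triangle inequality. Add the inequalities for the two directions. □

**Lemma 2.** *Suppose an algorithm makes at most $Q\le\delta q_h$ queries. They can be answered so that the following objects exist:*

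- *a digraph $P$ with at most $2Q$ arcs;*
- *a set of at most $2\delta k$ closed vertices, the others being called open;*
- *two $\Delta_\beta$-metrics $w^-$ and $w^+=w_P$, with weights in $[1,\lambda]$, that agree with all answers.*

*Moreover, $w^-=1$ on all unqueried pairs of open vertices, and $w^+=\lambda$ on all but $2h3^{h-1}\delta n^2$ pairs.*

*Proof.* Let $r=(n^2/k)^{1/h}\ge1$, so that $q_h=kr$. Initially $P$ has no arcs. A vertex is open while its out-degree in $P$ is less than $\lceil r\rceil$. Let $G$ consist of $P$ and all possible arcs leaving open vertices.

Answer a query $\{u,v\}$ with $w_G(u,v)$. Then add to $P$ a shortest $u$–$v$ path and a shortest $v$–$u$ path of $G$, whenever they exist.

An open vertex has an arc to every other vertex. So on a shortest path only the last arc can be new to $P$, and a new arc leaves an open vertex. Thus $P$ ends with at most $2Q$ arcs and with out-degrees at most $\lceil r\rceil+1\le3r$. At most $2Q/r\le2\delta k$ vertices are closed.

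During the execution $P$ grows, $G$ shrinks, and $P\subseteq G$. Consequently, for every queried pair, both directed distances in the final $P$ and in the final $G$ equal those used in the answer. So $w_P$ and $w_G$ agree with all answers.

The digraph $P$ has at most $2Q\cdot h(3r)^{h-1}\le2h3^{h-1}\delta n^2$ paths with between $1$ and $h$ arcs. A pair joined by no such path in either direction has $w_P=\lambda$.

Obtain $w^-$ from $w_G$ by lowering each unqueried pair of open vertices from $2\beta$ to $1$. Consider a triangle $xyv$ in which $xy$ was lowered. If $v$ is open, all three weights lie in $[1,2\beta]$.

If $v$ is closed, then $d_G(x,v)=d_G(y,v)=1$ and $d_G(v,x)\le d_G(v,y)+1$. Therefore
$$\bar D(d_G(v,x))\le\beta\big(\bar D(d_G(v,y))+1\big)=w^-(v,y),$$
and so
$$w^-(v,x)=\beta\big(\bar D(d_G(v,x))+1\big)\le\beta\big(w^-(v,y)+w^-(y,x)\big).$$
The inequality for $vy$ is symmetric, and the one for $xy$ is immediate. □

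**Theorem 1.** *Let $2\le k\le n$. Deterministic estimation with a fixed ratio $\rho$ requires*

- *(a) $\Omega(n)$ queries if $\rho>\rho_\infty$;*
- *(b) $\Omega(n^2)$ queries if $\rho>\rho_1$;*
- *(c) $\Omega(nk)$ queries if $\rho>\rho_2$;*
- *(d) $\Omega(\min\{k^2,q_h\})$ queries if $\rho>\rho_{h+1}$, for fixed $h\ge2$.*

*Proof.* It suffices to exhibit $\Delta_\beta$-metrics $w^-,w^+$ that agree with the answers and satisfy $OPT(w^-)<\rho\cdot OPT(w^+)$. In each case this will hold once the constant $\delta>0$ is small enough.

(a) Suppose $Q\le\delta n$. Always answer $1$, and let $w^-\equiv1$. Choose $b\ge1$ with $(1-\beta)b\le\beta$ and $1/(2\beta b)<\rho$. Call a vertex touched if it occurs in a query. Let $w^+$ equal $1$, $b$ or $2\beta b$ on pairs with two, one or no touched vertices, respectively. This is a $\Delta_\beta$-metric, and $OPT(w^+)\ge(1-O(\delta))2\beta bK$.

(b) Suppose $Q\le\delta n^2$. Always answer $1$, and let $w^-\equiv1$. Let $w^+=2\beta$ on the unqueried pairs. Then $OPT(w^+)\ge(1-O(\delta))2\beta K$.

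(c) Suppose $Q\le\delta^2nk$. By (a), we may assume $\delta k\ge1$. Answer $2\beta$ if some endpoint has occurred in fewer than $\delta k$ earlier queries, and charge the answer to that endpoint. Otherwise answer $1$.

Let $w^-=1$ on the unqueried pairs. Each vertex is charged at most $2\delta k$ times, so $OPT(w^-)\le(1+O(\delta))K$.

Call a vertex light if it occurs in fewer than $\delta k$ queries in total. All but $2\delta n$ vertices are light. Let $w^+=4\beta^2$ on unqueried pairs of light vertices, and $w^+=2\beta$ on the other unqueried pairs. An edge of weight $1$ has no light endpoint, so no triangle contains both weights $1$ and $4\beta^2$. Thus (F3) applies, and $OPT(w^+)\ge(1-O(\delta))4\beta^2K$.

(d) Suppose $Q\le\delta\min\{k^2,q_h\}$, and apply Lemma 2. In any $k$-set, at most $3\delta k^2$ pairs are queried or contain a closed vertex. Hence $OPT(w^-)\le(1+O(\delta))K$, whereas $OPT(w^+)\ge(1-O(\delta))\lambda K$. □

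## III. MATCHING ALGORITHMS FOR ALL $\beta>\frac12$

The algorithm analysed in [1] repeatedly takes the heaviest remaining edge. We take instead the heaviest edge of a sparse graph of small diameter. Such graphs are also used in [9]. Ours must additionally survive deletions.

**Lemma 3.** *Fix $h\ge2$. While up to $k$ vertices are deleted from $V$, one can maintain a graph $H$ of diameter at most $h$ on the remaining vertices, inserting $O(n+q_h)$ edges in total.*

*Proof.* Rebuild $H$ whenever the number of remaining vertices has halved. The costs of these phases form a geometric series. It therefore suffices to treat one phase, in which $k\le n$ and at least $n/2$ vertices remain.

Let $r=\max\{(n^2/k)^{1/h},n/k\}$, so that $kr=\max\{q_h,n\}$. Put $a=\lceil kr/n\rceil$. Then $a\le2kr/n$ and $a\le2\sqrt k$. For $h\ge3$, put $b=\lceil(k/a^2)^{1/(h-2)}\rceil$. Since $k/a^2\le r^{h-2}$, we have $b\le2r$.

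A *hub* is a triple $(i,j,z)\in[a]\times[a]\times[b]^{h-2}$, where $z$ is omitted if $h=2$. The number $m$ of hubs satisfies $k\le m\le2^hk$. Distribute the vertices evenly among the addresses $(i,z)$, so that each address receives at most $\lceil na/m\rceil=O(r)$ vertices.

Link the hub $(i,j,z)$ to

- every vertex with address $(i,z)$ or $(j,z)$, and
- every hub $(i,j,z')$ for which $z'$ differs from $z$ in one coordinate.

Each hub has $O(r)$ links. Vertices with addresses $(i,z)$ and $(j,z')$ are joined by at most $h$ links, through the hubs $(i,j,z)$ and $(i,j,z')$.

Place each hub at a remaining vertex that currently holds the fewest hubs. Each vertex then holds $O(1)$ hubs. The links define $H$, with loops discarded. When a vertex is deleted, place its hubs again by the same rule. The construction inserts $O(kr)$ edges, and each deletion inserts $O(r)$ more. □

**Algorithm 1** Estimation with ratio $\rho_h$

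```
C := ∅; maintain H by Lemma 3 and query every inserted edge
for i := 1 to ⌊k/2⌋ do
    let e_i be a heaviest edge of H
    add its endpoints to C and delete them from H
if k is odd then add any remaining vertex to C
return C and Z := (1/(2β)) · Σ_i (2k − 4i + 1) · w(e_i)
```

**Theorem 2.** *For fixed $h\ge2$, Algorithm 1 makes $O(n+q_h)$ queries and satisfies $\rho_h\cdot OPT\le Z\le w(C)$.*

*Proof.* We adapt the induction of [1], [2]. Each of the $k-2i$ vertices chosen after $e_i$ is joined to the endpoints of $e_i$ with total weight at least $w(e_i)/\beta$. Thus
$$w(C)\ge\sum_i\Big(1+\frac{k-2i}\beta\Big)w(e_i)\ge Z.$$

By the definition of $D_j$, the ends of a path with $j$ edges, each of weight at most $\tau$, are joined with weight at most $D_j\tau$. So at step $i$ every remaining pair has weight at most $D_hw(e_i)$.

At that step, remove two vertices from what is left of $C^*$, including any that lie in $e_i$. This destroys $2k-4i+1$ edges and leaves a subset of the remaining vertices. Summing over $i$ gives $OPT\le2\beta D_hZ$. □

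Two rows of Table I need other algorithms.

**Theorem 3.** *One can deterministically find a set $C$, together with its exact weight,*

- *(a) with ratio $\rho_1$, using $O(nk)$ queries;*
- *(b) with any fixed ratio $\rho<\rho_2$, using $O(n+k^2)$ queries.*

*Proof.* (a) Start from any vertex, and repeatedly add a vertex of maximum total weight to the current set $C$. For $\beta\ge1$ the ratio is known [3], [4]. The following proof covers all $\beta$.

Let $\mu=OPT/K$ and $1\le i=|C|<k$. It suffices to show that the average weight between $X=C^*\setminus C$ and $C$ is at least $\mu/(2\beta)$. The next vertex then gains at least $i\mu/(2\beta)$, and we sum over $i$.

Let $a=|C^*\cap C|$, $b=i-a$ and $c=|X|=k-a$, so that $b\le c-1$. Let $p$ and $q$ be the average weights from $X$ to $C^*\cap C$ and to $C\setminus C^*$, respectively. Whenever these averages are defined, the average weight inside $X$ is at most $2\beta p$ and at most $2\beta q$. The average weight inside $C^*\cap C$ is at most $2\beta p$.

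This settles the cases $a=0$, $b=0$ and $q\ge p$. Otherwise (F2) gives $p/\beta\le p+q$, so $cp/\beta\le(c-1)(p+q)+2p$. Therefore
$$\frac{k(k-1)\mu}{2\beta}\le a(a-1)p+\frac{acp}\beta+c(c-1)q\le k\big(ap+(c-1)q\big).$$
Since $q<p$ and $b\le c-1$, we get
$$\frac\mu{2\beta}\le\frac{ap+(c-1)q}{k-1}\le\frac{ap+bq}i .$$

(b) Fix a small $\eta>0$. If $k<1/\eta$, use (a). If $k>n/2$, query every edge and use (a). Otherwise let $b=\lfloor\eta k\rfloor$ and $\theta=\beta b/(k-1)\le2\beta\eta$. We improve an arbitrary $k$-set $C$ in rounds.

Write $W(y)=\sum_{s\in C\setminus\{y\}}w(y,s)$, and extend functions on vertices to sets by summation. Summing triangle inequalities over $s\in C\setminus\{x\}$ gives
$$(k-1)w(x,y)\le\beta(W(x)+W(y))\qquad(x\in C,\ y\in V).\tag{1}$$
Query the edges inside $C$. Let $u$ minimize $W$ on $C$, and query all edges at $u$. Define $\sigma=W$ on $C$, and $\sigma(y)=(k-1)w(u,y)/\beta-W(u)$ outside $C$. By (1), $\sigma\le W$ everywhere, and
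$$OPT\le\beta(k-1)\sum_{y\in C^*}w(u,y)\le\beta^2\big(\sigma(C^*)+2w(C)\big).\tag{2}$$

List $C$ as $x_1,x_2,\dots$ in increasing order of $\sigma$. List $V\setminus C$ as $y_1,y_2,\dots$ in decreasing order. Exchange $x_j$ and $y_j$ for each $j\le b$ with $\sigma(y_j)>\sigma(x_j)$. Let $X$ leave and $Y$ enter, producing $C'$. Since $\sigma(C)=2w(C)$, the ordering and (2) give
$$\sigma(X)\le\frac{2b}kw(C),\qquad \sigma(Y)-\sigma(X)\ge\frac bk\Big(\frac{OPT}{\beta^2}-4w(C)\Big).$$
By (1), the edges between $X$ and $Y$ weigh at most $\theta(W(X)+W(Y))$. Hence
$$w(C')-w(C)\ge(1-\theta)\sigma(Y)-(1+\theta)\sigma(X)\ge\frac{4b}k\big((1-\theta)\rho_2\,OPT-w(C)\big).$$
After $L$ rounds the ratio is at least $(1-(1-2\eta)^L)(1-2\beta\eta)\rho_2$. This exceeds $\rho$ for suitable constants $\eta$ and $L$. Each round, and the final evaluation of $w(C)$, takes $O(n+k^2)$ queries. □

**Corollary 1.** *The bounds in Table I hold.*

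*Proof.* Combine Theorems 1–3, reading all edges for the first row. For the last row, suppose $h\ge3$ and $q_h>k^2$. Then $q_h\le q_3=n^{2/3}(k^2)^{1/3}<n^{2/3}q_h^{1/3}$, so $q_h<n$. Thus $n+\min\{k^2,q_h\}=\Theta(n+q_h)$. □

**Remark 1.** *For $\beta<1$, the thresholds $\rho_h$ approach $\rho_\infty$ geometrically. For $\beta\ge1$, they are $\Theta(h^{-\log_2(2\beta)})$ as $h\to\infty$. When $k=\Theta(n)$, no estimator with $n^{1+o(1)}$ queries achieves a fixed ratio above $\rho_\infty$.*

## IV. FINDING A SUBGRAPH WITH $O(n)$ QUERIES

An algorithm may be able to find a good set without learning its weight. The limit of this approach with $O(n)$ queries is governed by
$$\Lambda=\begin{cases}2\beta^2+3\beta^3+4\beta^5,&\beta\le1,\\ 7\beta^3+2\beta^4,&\beta\ge1.\end{cases}$$
For $\beta=1$ we have $\Lambda=9$.

**Lemma 4.** *We have $1/\rho_4\le\Lambda<1/\rho_5$. Moreover, let $w_P$ be as in Section II and let $C_0\subseteq V$. Let $U$ consist of the vertices outside $C_0$ that have no arc of $P$ to or from $C_0$. There is a $\Delta_\beta$-metric $w'\le w_P$ that equals $1$ inside $C_0$ and equals $\min\{w_P,\Lambda\}$ inside $U$.*

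*Proof.* Give type $0$ to the vertices of $C_0$, type $2$ to those of $U$, and type $1$ to the rest. Put $A=2\beta$ and $E=4\beta^2$. Then $w_P\ge A$ everywhere, and $w_P\ge E$ between types $0$ and $2$.

Define a symmetric table $m$ by $m_{00}=1$, $m_{02}=E$, and $m_{ij}=A$ otherwise. We construct a symmetric table $\theta\ge m$ with $\theta_{00}=1$, $\theta_{22}=\Lambda$ and
$$\theta_{ij}\le\beta(m_{il}+\theta_{lj})\quad\text{for all }i,j,l.\tag{3}$$
On a pair of types $i,j$ we then set $w'=\min\{w_P,\theta_{ij}\}$, which is at least $m_{ij}$. If both sides on the right of a triangle inequality take their value from $w_P$, the inequality follows from Lemma 1. Otherwise it follows from (3).

**Case 1: $\beta\ge1$.** Take $\theta_{ij}=D_{2i+2j+1}$, noting that $D_9=\Lambda$. Each $m_{il}$ equals $D_t$ for some $t\ge2(i-l)$, so (3) follows from the definition of $D$. The first assertion reads $D_8\le D_9<D_{10}$.

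**Case 2: $\beta<1$.** Let $f(z)=\beta(A+z)$ and $g(z)=\beta(1+z)$. Their fixed points are $2\beta L$ and $L=\beta/(1-\beta)$, respectively, and $1\le A\le E\le L$. Take
$$\theta=\begin{pmatrix}1&g(A)&g(E)\\ g(A)&f(g(A))&f(g(E))\\ g(E)&f(g(E))&f(f(g(E)))\end{pmatrix}.$$
Then $\theta\ge m$ and $\theta_{22}=\Lambda$. Each column $(p_0,p_1,p_2)$ is nondecreasing, with $p_0\le L$ and $p_2\le2\beta L$. This gives (3) for $i\le l$. For $i>l$ there are three checks.

- For $(i,l)=(1,0)$, every column has $p_1=f(p_0)$.
- For $(i,l)=(2,1)$, we have $p_2\le f(p_1)$, because $f(g(A))-g(E)=\beta(2\beta-1)(1-\beta)\ge0$.
- For $(i,l)=(2,0)$, the first column gives equality. The other columns have $p_0\ge A$ and $p_2\le f(f(p_0))$, and
$$\beta(E+p_0)-f(f(p_0))=\beta(1-\beta)(p_0-A)\ge0.$$

Finally, $1/\rho_2=E$ and $1/\rho_{j+1}=f(1/\rho_j)$. So the first assertion follows from $E\le g(E)<f(E)$. □

**Theorem 4.** *Fix $\frac12<\kappa<1$ and let $k=\lfloor n^\kappa\rfloor$. Put $\rho^*=\rho_4$ if $\kappa\le\frac23$, and $\rho^*=1/\Lambda$ otherwise. Deterministically finding a set with a fixed ratio $\rho>\rho^*$ requires $\Omega(n\log n)$ queries.*

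*Proof.* Take $h=3$ if $\kappa\le\frac23$, and $h=4$ otherwise. By Lemma 4, $1/\rho^*=\min\{\lambda,\Lambda\}$. Choose $0<\gamma<1-\kappa$ such that $\min\{k^2,q_h\}\ge n^{1+2\gamma}$ for large $n$.

Fix a small $\eta>0$, and let $c=\gamma/(24\ln(1/\eta))$. Suppose the algorithm makes at most $Q=cn\ln n$ queries. Answer them by Lemma 2 with $\delta=n^{-\gamma}$, and let $C$ be the output.

At least $n/4$ vertices outside $C$ meet at most $8Q/n$ arcs of $P$. Form $R\subseteq C$ by including each vertex independently with probability $\eta$. For each of those $n/4$ vertices, the probability that all its neighbours in $C$ lie in $R$ is at least $\eta^{8Q/n}=n^{-\gamma/3}$. Also, $\Pr[|R|>2\eta k]\le e^{-\eta k/3}$. Hence there is an $R$ with $|R|\le2\eta k$ for which at least $n^{1-\gamma/3}/5\ge k$ vertices outside $C$ have no arc to or from $C\setminus R$.

Apply Lemma 4, with $C_0$ the set of open vertices of $C\setminus R$. Let $w=\max\{w^-,w'\}$, which is a $\Delta_\beta$-metric by (F3). On queried pairs $w'\le w^+=w^-$, so $w$ agrees with every answer. The algorithm therefore returns $C$ on input $w$.

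All weights are at most $\lambda$, and unqueried pairs in $C_0$ have weight $1$. Thus $w(C)\le(1+O(\eta)+o(1))K$.

On the other hand, $|U|\ge n^{1-\gamma/3}/5$. All but $O(n^{2-\gamma})=o(|U|^2)$ pairs in $U$ have weight at least $1/\rho^*$. Averaging over the $k$-subsets of $U$ gives $OPT\ge(1-o(1))K/\rho^*$. For small $\eta$ and large $n$, the ratio is below $\rho$. □

The matching algorithm uses concentrators, whose existence follows from the standard argument of Pinsker [14].

**Lemma 5.** *If $0<r<m$ and the integer $d\ge2$ satisfies $(m/r)^{d-2}\ge23N/m$, there is a bipartite graph with $N$ left vertices, $m$ right vertices and left degrees at most $d$, in which every left set $X$ has at least $\min\{|X|,r\}$ neighbours.*

*Proof.* Let each left vertex choose $d$ independent uniform neighbours. A failure yields, for some $1\le j<r$, a set of $j$ left vertices whose choices all lie among $j$ right vertices. This has probability at most
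$$\sum_j\binom Nj\binom mj\Big(\frac jm\Big)^{dj}\le\sum_{j\ge1}\Big(\frac{e^2N}m\Big(\frac rm\Big)^{d-2}\Big)^j<1.\qquad\square$$

Assume $k\le n/16$, fix $\eta>0$, and put $m=\lceil\sqrt{nk}\,\rceil$. Given a $k$-set $C$, choose disjoint $m$-sets $T_1,T_2\subseteq V\setminus C$. Let $H(C)$ be the union of three graphs from Lemma 5:

1. from $V\setminus T_1$ to $T_1$, with $r=k$ and $d=6$;
2. from $T_1$ to $T_2$, with $r=k$ and $d=6$;
3. from $T_1\cup T_2$ to $C$, with $r=k/(1+\eta)$ and $d=O(\log(n/k))$.

It has $O(n+\sqrt{nk}\log(n/k))=O(n)$ edges.

**Algorithm 2** Finding a subgraph, for even $k$

```
choose L with (1+η)^(L−2) ≥ Λ
query any matching M_0 with k/2 edges
for i := 0 to L−1 do
    let C_i be the vertex set of M_i; query H(C_i)
    let M_(i+1) be a heaviest matching of H(C_i) with at most k/2 edges
    extend M_(i+1) arbitrarily to k/2 edges and query the added edges
    if w(M_(i+1)) ≤ (1+η) · w(M_i) then return C_i
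return C_0
```

**Theorem 5.** *For $2\le k\le n/16$ and every fixed $\rho<1/\Lambda$, a set with ratio $\rho$ can be found deterministically with $O(n)$ queries.*

*Proof.* For bounded $k$, use Theorem 3(a). For odd $k$, solve the problem for $k-1$ and add any vertex, losing a factor $1-2/k$. So assume that $k$ is even and $k-1\ge1/\eta$. Algorithm 2 makes $O(n)$ queries because $L$ is constant.

Sum the triangle inequality over each edge of $M_i$ and each other vertex of $C_i$. This gives $2(w(C_i)-w(M_i))\ge(k-2)w(M_i)/\beta$, and hence
$$(k-1)w(M_i)\le2\beta w(C_i).\tag{4}$$

Fix a round $i$. By Hall's theorem, the first two graphs contain an injection $\varphi:C^*\to T_1\cup T_2$. By its fractional form, the third graph supports numbers $p(z,s)\ge0$, for $z\in\varphi(C^*)$ and $s\in C_i$, with row sums $1$ and column sums at most $1+\eta$. Put
$$t_1=\sum_{x\in C^*}w(x,\varphi(x)),\qquad t_2=\sum_{z,s}p(z,s)w(z,s).$$

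Giving value $\frac12$ to each pair $(x,\varphi(x))$ yields a fractional matching of size $k/2$. Its support is bipartite, with sides $T_1$ and $V\setminus T_1$. Likewise, $p/(2+2\eta)$ is a bipartite fractional matching of size at most $k/2$. Integrality of minimum-cost flows therefore gives
$$t_1,t_2\le2(1+\eta)w(M_{i+1}).$$

For distinct $x,y\in C^*$, let $z=\varphi(x)$ and $z'=\varphi(y)$. Draw $s$ and $s'$ independently from $p(z,\cdot)$ and $p(z',\cdot)$. Consider the walk $x,z,s,s',z',y$. Repeated vertices are allowed by (F2). For $\beta\le1$, splitting successively at $z,s,s',z'$ gives
$$w(x,y)\le\beta w(x,z)+\beta^2w(z,s)+\beta^3w(s,s')+\beta^4w(s',z')+\beta^4w(z',y).$$
For $\beta\ge1$, splitting at $s$, then at $z$ and $z'$, and finally at $s'$ gives
$$w(x,y)\le\beta^2w(x,z)+\beta^2w(z,s)+\beta^3w(s,s')+\beta^3w(s',z')+\beta^2w(z',y).$$
Let $\alpha$ be the sum of the four coefficients other than that of $w(s,s')$. In both cases $2\beta\alpha+\beta^3=\Lambda$.

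Take expectations and sum over all ordered pairs $x\ne y$. Including loops, $\sum_{s,s'\in C_i}w(s,s')\le\frac{2k}{k-1}w(C_i)$. We obtain
$$OPT\le(1+\eta)\alpha(k-1)w(M_{i+1})+(1+\eta)^3\beta^3w(C_i).\tag{5}$$

If the algorithm stops in round $i$, then (4) and (5) give $OPT\le(1+\eta)^3\Lambda\,w(C_i)$.

Otherwise $w(M_1)\le(1+\eta)^{1-L}w(M_L)$, and $(k-1)w(M_L)\le2\beta\cdot OPT$ by (4). For $i=0$, the first term on the right of (5) is then at most $(2\beta\alpha/\Lambda)OPT$. Rearranging gives $OPT\le(1+\eta)^3\Lambda\,w(C_0)$. Choosing $\eta$ small enough proves the theorem. □

**Corollary 2.** *Let $k=\lfloor n^\kappa\rfloor$ with fixed $\frac12<\kappa<1$. The supremum of the ratios achievable deterministically with $O(n)$ queries is*

- *for finding, $\rho_4$ if $\kappa\le\frac23$, and $1/\Lambda$ if $\kappa>\frac23$;*
- *for estimating, $\rho_h$ with $h=\lceil\frac{2-\kappa}{1-\kappa}\rceil$.*

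*Proof.* We have $q_h=O(n)$ exactly when $h\ge\frac{2-\kappa}{1-\kappa}$. Apply Theorems 2, 4 and 5 and Corollary 1. □

By Lemma 4, the two thresholds differ exactly when $\kappa>\frac23$. For example, in metric graphs with $k=\lfloor n^{0.99}\rfloor$, a linear number of queries finds a set with ratio arbitrarily close to $\frac19$. The best ratio for estimating the optimum with that budget is $\frac1{202}$.

## V. CONCLUDING REMARKS

We have determined the deterministic query complexity of estimating the $\Delta_\beta$-WD$k$S optimum for every fixed ratio above $\rho_\infty$, with one exception. At the ratio $\frac1{4\beta^2}$ itself, our bounds $\Omega(n+\min\{k^2,n\sqrt k\})$ and $O(n\sqrt k)$ leave a gap when $k$ is unbounded and $k=o(n^{2/3})$. We have also located the threshold for finding a subgraph with $O(n)$ queries when $k=\lfloor n^\kappa\rfloor$ and $\frac12<\kappa<1$.

Our lower bounds are not claimed for randomized algorithms. Theorem 5 bounds queries rather than running time, since its concentrators are obtained by an existence argument. It would be interesting to attain its ratio in deterministic linear time.
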